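# Reweighting Is Not Enough Before Fairness: Minimax Fair Learning and the Smallest Measurable Price of Fairness Under Subpopulation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The price of fairness is usually measured by training one model with a constraint and one without it. When a group is underrepresented, Asiaee and Aryan (2026) correct this comparison by shrinkage reweighting, and they bound the error of the unconstrained model. We determine the minimax error of the *constrained* model in their regularized convex setting, for a known convex fair set. Let $n_0\ge n_1$ be the group sample sizes, $G$ the gradient divergence between the groups, and $\Delta$ the price of fairness. For bounded condition number we prove that: (i) the best reweighting has error of order $\min\{1/n_1,\,G^2+1/n_0+\Delta\}$; (ii) the best of all learners has error of order $\min\{1/n_1,\,G^2+1/n_0+\Delta/n_1\}$, with the gain coming from a simple gradient recentering; (iii) the largest possible improvement over reweighting is a factor of order $\min\{n_1,n_0/n_1\}$. We also give matching bounds for every condition number, where further regimes appear, and identify the smallest price that the training data can resolve.

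## 1 Introduction

A measured fairness–utility tradeoff is a difference between the risks of two trained models. Asiaee and Aryan (2026, Proposition 5.1) split it into the true price of fairness, the error of the baseline, and the error of the fair model, which they call the *fair estimation gap*. They reduce the baseline error by shrinking the importance weights toward the training mixture. They treat the fair estimation gap as noise.

Suppose that a lender has many records from one group and few from another. Both groups follow the same linear model, but their features have different covariances. Constrained weighted least squares projects an unconstrained fit onto the fair set, and a single group weight determines both the point being projected and the metric of the projection. The point is best estimated by pooling the data. The metric should use the target weights. No one weight does both jobs, so we ask:

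> *How accurately can the best fair model be learned under subpopulation shift, and how much of that accuracy can reweighting deliver?*

**Why this matters for fairness evaluation.** The fair estimation gap is nonnegative, so it always makes fairness look more expensive. Under reweighting it can exceed the true price by a factor of the order of the condition number, even with unlimited majority data and a weight chosen in hindsight.

**Contributions.**

1. **An example that defeats every weight** (Lemma 4.2). It is a two-parameter Huber regression under exact demographic parity.
2. **Matching upper and lower bounds** (Theorem 4.6). We determine the worst-case fair estimation gap, both for reweighting and for arbitrary learners. The constants depend only on the target proportion.
3. **The extent of possible improvement** (Corollary 4.7). Recentering gains a factor of up to $\min\{n_1,n_0/n_1\}$, and no method gains more. With $n$ observations in total, this factor can be of order $\sqrt n$.
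4. **Limits on measuring the price** (Section 5). We find the smallest resolvable price. We also show that, for nonconvex parity constraints, no dimension-free bound on the gap tends to zero.

Complete proofs are in Appendix A.

**Distinction from work on optimal weights.** Holstege et al. (2025) and Asiaee and Aryan (2026) optimize the weights of unconstrained empirical risk minimization (ERM). We compare against all learners and track how the error depends on the price of the constraint. Our separation comes entirely from that dependence.

## 2 Related Work

**Fairness under shift and imbalance.** Blum and Stangl (2020) and Maity et al. (2021) study when a fairness constraint undoes bias in the training distribution. Chzhen and Schreuder (2022) develop minimax theory for regression under demographic parity. Ma et al. (2026) prove an $n^{-1/2}$ lower bound for matching the equal-opportunity gap of a balanced classifier. We know of no earlier minimax rate in terms of the price and the gradient divergence.

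**Transfer learning.** Hanneke and Kpotufe (2019) quantify the value of source and target samples. Zhang et al. (2022) treat linear regression with different design matrices. Zhou and Yang (2025) and Zamolodtchikov (2026) find nonparametric regimes in which two samples together beat either one. These works impose no fairness constraint.

**Gradient correction and projection.** Our estimator combines two existing ideas. The first is to correct a small-sample gradient at a pilot point, as in SVRG (Johnson and Zhang, 2013), DANE (Shamir et al., 2014) and surrogate likelihood (Jordan et al., 2019). The second is to project a fitted model onto a fair set in a divergence (Alghamdi et al., 2020). What we add is the minimax analysis and the separation from reweighting.

**Stability and optimistic rates.** We use stability (Bousquet and Elisseeff, 2002) together with the self-bounding property of smooth nonnegative losses (Srebro et al., 2010; Lei and Ying, 2020). Our term $\kappa\Delta/n_1$ parallels the term $\kappa F_*/n$ of Zhang et al. (2017), where $F_*$ is the optimal risk. Recentering lets the price play that role even when the optimal risk is large. Lemma 4.5 adapts the coordinate-sampling examples of Srebro et al. (2010), and Proposition 5.3 adapts the unseen-coordinate example of Shalev-Shwartz et al. (2009).

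## 3 Problem Setup

### 3.1 Learning Problem and Distributions

For each group $a\in\{0,1\}$ we observe $n_a$ independent draws from $P_a$, where $n_0\ge n_1\ge1$. The target population gives group 1 a known weight $\pi\in(0,1)$. The symbols $\lesssim,\gtrsim,\asymp$ and $c$ involve positive constants that depend only on $\pi$.

**Assumption 3.1 (Regularity).** The loss $\ell(\theta;z)$ is integrable in $z$, and is convex, $L$-Lipschitz and $\beta$-smooth in $\theta\in\mathbb R^d$. The regularizer $r$ is differentiable and $\mu$-strongly convex, and $\kappa=\beta/\mu\ge1$.

We rescale so that $L=\mu=1$. Risks are then in units of $L^2/\mu$ and gradients in units of $L$. Define
$$R_a=\mathbb E_{P_a}\ell(\cdot\,;z),\qquad F_a=R_a+r,\qquad J_\lambda=(1-\lambda)F_0+\lambda F_1 .$$
The target risk is $F=J_\pi$, with minimizer $\theta^*$. Hats denote empirical versions. We include $r$ in the risk because that is the quantity controlled by the proof of the mismatch lemma in Asiaee and Aryan (2026).

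### 3.2 Fairness Constraints and the Fair Estimation Gap

The fair set $C\subseteq\mathbb R^d$ is nonempty, closed, convex and known. Parity of mean linear scores gives such a set (Zafar et al., 2017), and it depends only on unlabeled data. In all our lower bounds, $C$ is the set of exact demographic parity for a threshold classifier.

Let $\theta_C$ minimize $F$ over $C$. The price of fairness and the fair estimation gap of $\theta\in C$ are
$$\Delta_{\rm fair}=F(\theta_C)-F(\theta^*),\qquad \mathcal E(\theta)=F(\theta)-F(\theta_C).$$

### 3.3 Weighted ERM and Minimax Risk

Weighted fair ERM is $\hat\theta_\lambda=\arg\min_C\hat J_\lambda$. The choices $\lambda=n_1/(n_0+n_1)$ and $\lambda=\pi$ give pooling and full importance weighting. Shrinkage lies between them.

**Definition 3.2.** Let $\mathcal I(G,\Delta)$ consist of all instances $(d,\ell,r,C,P_0,P_1)$ as above with
$$\|\nabla R_1(\theta^*)-\nabla R_0(\theta^*)\|\le G,\qquad \Delta_{\rm fair}\le\Delta .$$
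A learner sees the sample and everything except $P_0,P_1$, and outputs $\hat\theta\in C$. Set
$$\mathsf M=\inf_{\hat\theta}\ \sup_{\mathcal I(G,\Delta)}\mathbb E\,\mathcal E(\hat\theta).$$
Define $\mathsf W$ in the same way, but allow only learners that output $\hat\theta_\lambda$ for some possibly data-dependent $\lambda\in[0,1]$.

## 4 Theory: Minimax Rates for the Fair Estimation Gap

The rates involve the scales
$$\sigma=n_1^{-1/2},\qquad \bar\eta=G+n_0^{-1/2},\qquad \eta=\min\{\sigma,\bar\eta\},\qquad \zeta=\min\{\sigma,\kappa\bar\eta\}.$$
Informally, $\eta$ is the uncertainty in the location of $\theta^*$ and $\zeta$ is the uncertainty in the target gradient near it. Note that $\eta\le\zeta=\min\{\sigma,\kappa\eta\}$.

### 4.1 Reweighting Turns the Price into Estimation Error

**Lemma 4.1 (Upper bound for reweighting).** Some deterministic $\lambda$ satisfies, throughout $\mathcal I(G,\Delta)$,
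$$\mathbb E\,\mathcal E(\hat\theta_\lambda)\lesssim \zeta\eta+\min\{\kappa\Delta,\ \sigma\sqrt\Delta,\ \sigma^2\}.$$

**Lemma 4.2 (All weights fail together).** For every $\Delta>0$, there is a two-parameter Huber regression in $\mathcal I(0,\Delta)$ for which, with probability at least $3/32$,
$$\inf_{\lambda\in[0,1]}\mathcal E(\hat\theta_\lambda)\gtrsim\min\{\kappa\Delta,\ \sigma\sqrt\Delta,\ \sigma^2\}.$$

*Proof sketch.* Lemma 4.1 follows from stability. In Lemma 4.2, parity moves one coefficient, and the minority needs a second coefficient to move with it. Label noise reverses the sign of that signal with constant probability, and then no nonnegative weight helps. See Appendices A.2 and A.3.

### 4.2 Recentering Removes First-Order Minority Noise

Fit an unconstrained pilot on the majority, and record the empirical gradient divergence there:
$$\tilde\theta=\arg\min_{\mathbb R^d}\hat F_0,\qquad \hat g=\nabla\hat R_1(\tilde\theta)-\nabla\hat R_0(\tilde\theta).$$
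The *recentered* estimator is
$$\hat\theta^{\rm rc}_\lambda=\arg\min_{\theta\in C}\ \hat J_\lambda(\theta)-\lambda\langle\hat g,\theta\rangle. \tag{1}$$
For every $\lambda$, the unconstrained minimizer of this objective is $\tilde\theta$. The weight now controls only the geometry of the projection.

**Lemma 4.3 (Upper bound for recentering).** Let $m\ge\max\{1,\kappa/n_1\}$ and $\lambda=\pi/m$. Throughout $\mathcal I(G,\Delta)$,
$$\mathbb E\,\mathcal E(\hat\theta^{\rm rc}_\lambda)\lesssim m\bar\eta^2+\frac{\kappa^2\bar\eta^2}{m}+(m-1)\Delta+\frac{\kappa\Delta}{n_1}.$$

*Proof sketch.* Recentering replaces each loss by its Bregman divergence from the pilot. These divergences are smooth and nonnegative, so their gradients are small whenever their values are small. See Appendix A.4.

### 4.3 Two Obstacles for Every Learner

**Lemma 4.4 (Uncertain center).** $\ \mathsf M\gtrsim\zeta\eta+\min\{\zeta\sqrt\Delta,\ \zeta^2\}$.

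**Lemma 4.5 (Uncertain geometry).** $\ \mathsf M\gtrsim\min\{\kappa\Delta/n_1,\ \sigma\sqrt\Delta,\ \sigma^2\}$.

*Proof sketch.* For Lemma 4.4 we construct two nearly indistinguishable risks. Their minimizers are close, but their valleys of low risk diverge and meet $C$ far apart. For Lemma 4.5 we reveal $\theta^*$ and hide many signs in the minority curvature. See Appendices A.5 and A.6.

### 4.4 Main Theorem: Matching Bounds

**Theorem 4.6.** For all $n_0\ge n_1\ge1$, $\kappa\ge1$ and $G,\Delta\ge0$,
$$\mathsf W\asymp\zeta\eta+\min\{\kappa\Delta,\ \sigma\sqrt\Delta,\ \sigma^2\},$$
$$\mathsf M\asymp\zeta\eta+\min\{\zeta\sqrt\Delta,\ \zeta^2\}+\min\Big\{\frac{\kappa\Delta}{n_1},\ \sigma\sqrt\Delta,\ \sigma^2\Big\}.$$
The rate $\mathsf M$ is attained by $\hat\theta_\lambda$ or $\hat\theta_\lambda^{\rm rc}$ with a deterministic $\lambda$.

*Proof.* Lemmas 4.4 and 4.5 bound $\mathsf M$ from below. Since $\mathsf W\ge\mathsf M\gtrsim\zeta\eta$, Lemmas 4.1 and 4.2 determine $\mathsf W$.

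It remains to bound $\mathsf M$ from above. Put $\rho=\eta+\sqrt\Delta$ and $B=\zeta\min\{\zeta,\rho\}$. The first two terms of the claimed rate sum to order $B$. If $\zeta=\sigma$, or if the last minimum is attained at $\sigma\sqrt\Delta$ or $\sigma^2$, Lemma 4.1 suffices.

Otherwise $\eta=\bar\eta$ and $\zeta=\kappa\eta$, and we must show $\mathsf M\lesssim B+\kappa\Delta/n_1$. Lemma 4.3 with $m=\max\{1,\zeta/\rho,\kappa/n_1\}$ gives
$$\mathsf M\lesssim\eta^2+\zeta^2/m+(m-1)\rho^2+\kappa\Delta/n_1 .$$
Each of the first two terms is at most $B$. The third vanishes if $m=1$. It is at most $\zeta\rho=B$ if $m=\zeta/\rho>1$. It is at most $2\zeta\eta+2\kappa\Delta/n_1$ if $m=\kappa/n_1$. ∎

For bounded $\kappa$ we have $\zeta\asymp\eta$, and the theorem reduces to the rates in the abstract.

### 4.5 The Largest Possible Improvement over Reweighting

**Corollary 4.7.** $\displaystyle\ \sup_{\kappa,G,\Delta}\ \mathsf W/\mathsf M\asymp\min\{n_1,\ n_0/n_1\}$.

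*Proof.* Comparing the rates term by term gives $\mathsf W\lesssim n_1\mathsf M$. Also $\mathsf W\lesssim1/n_1$ and $\mathsf M\gtrsim\eta^2\ge1/n_0$. Conversely, $\kappa=1$, $G=0$ and $\Delta=1/n_1$ give $\mathsf W\asymp1/n_1$ and $\mathsf M\asymp1/n_0+1/n_1^2$. ∎

**Remark 4.8 (The constraint creates the separation).** At $\Delta=0$ both rates are $\zeta\eta$. Optimality of a reweighted baseline therefore does not carry over to the fair model.

## 5 Measuring the Price of Fairness

### 5.1 When the Cost of Fairness Is an Artifact

For $G=0$, the shrinkage rule of Asiaee and Aryan (2026) selects pooled unconstrained ERM as the baseline. Call it $\hat\theta_{\rm base}$.

**Corollary 5.1 (Inflated prices).** For $0<\Delta\le\sigma^2$, there is an instance with $G=0$ and $\Delta/4\le\Delta_{\rm fair}\le\Delta$ on which every rule for choosing $\lambda$ satisfies
$$\mathbb E\big[F(\hat\theta_\lambda)-F(\hat\theta_{\rm base})\big]\ge\Delta_{\rm fair}\Big(1+c\min\{\kappa,\ \sigma/\sqrt\Delta\}\Big)-\frac{4\kappa}{n_0}.$$

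### 5.2 The Smallest Measurable Price

**Theorem 5.2 (Resolution limit).** Consider instances with gradient divergence at most $G$.

1. If $n_1\ge\kappa$, there is a statistic $\hat\Delta$ of the training sample, requiring no bound on the price, such that
$$\mathbb E|\hat\Delta-\Delta_{\rm fair}|\lesssim\zeta^2+\zeta\sqrt{\Delta_{\rm fair}}+\Delta_{\rm fair}\sqrt{\kappa/n_1}.$$
2. For every $\Delta>0$, there are two instances, differing only in their label distributions, whose prices are $\Delta$ and at least $\Delta+c\zeta\sqrt\Delta$. The laws of their training samples are within total variation distance $1/3$.

Thus, when $n_1/\kappa\to\infty$, prices of order $\Delta$ can be estimated with vanishing relative error if and only if
$$\Delta\gg\zeta^2\asymp\min\{1/n_1,\ \kappa^2(G^2+1/n_0)\}.$$
By Corollary 5.1, comparing reweighted models can give the wrong answer at $\Delta\asymp1/n_1$, however large $n_0$ is.

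### 5.3 Nonconvex Parity Constraints

Demographic parity need not define a convex set. The next result shows that our convexity assumption cannot simply be dropped.

**Proposition 5.3.** If $C$ may be any known set of exact demographic parity for a linear threshold classifier, then $\mathsf M\gtrsim\min\{\kappa\Delta,\sqrt\Delta\}$ for all $n_0,n_1$, even when $G=0$.

## 6 Practical Implementation

Suppose $n_1\ge\kappa$. The following version of (1) has no weight to tune.

**Algorithm 1: Recentered fair learning**

1. Fit $\tilde\theta$ on the majority, without the constraint.
2. Form $\hat H(\theta)=\hat F(\theta)-\hat F(\tilde\theta)-\langle\nabla\hat F(\tilde\theta),\theta-\tilde\theta\rangle$, using the full target weights in $\hat F$.
3. Return $\arg\min_C\hat H$ as the fair model and $\min_C\hat H$ as the estimated price.

By Lemma 4.3, its expected gap is $\lesssim\kappa^2\bar\eta^2+\kappa\Delta_{\rm fair}/n_1$. This is minimax optimal when $\kappa\bar\eta\le\sigma$ and $\zeta^2\le\Delta\le1/\kappa$. When $\kappa\bar\eta>\sigma$, weighted ERM should be used instead.

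## 7 Discussion and Limitations

**When does recentering matter most?** It helps when the groups nearly agree about the unconstrained optimum and the minority sample is small. Such groups can still disagree about the cheapest way to reach the fair set. If $G\gtrsim n_1^{-1/2}$, full importance weighting is already rate optimal.

**Limitations.** We treat two groups, a fixed target proportion and a known fair set. Estimating that set would add error. The full minimax rate uses known bounds $G$ and $\Delta$, and we do not prove adaptation to them. Our results concern worst-case regularized convex risk, so they do not give rates for classification accuracy or for logistic loss in particular. We report no experiments.

## 8 Conclusion

Correcting the baseline leaves a second source of error in fairness evaluation: the fair model itself. We determined the minimax size of this error. Reweighting can miss it by a polynomial factor, and one linear correction to the objective closes the gap.

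## Impact Statement

Overstated costs can discourage the adoption of fairness constraints. Our results identify one cause of overstatement. They do not determine which constraint suits a given application.

## Appendix A: Proofs of Main Results

### A.1 Preliminaries

Write $D_f(\theta,\theta')=f(\theta)-f(\theta')-\langle\nabla f(\theta'),\theta-\theta'\rangle$ for the Bregman divergence.

**Stability.** Let $f$ and $q$ be differentiable, with $f$ 1-strongly convex. Suppose $\theta'$ and $\theta''$ minimize $f$ and $f+q$ over $C$. Adding their first-order optimality conditions gives
$$\|\theta''-\theta'\|\le\|\nabla q(\theta'')\|. \tag{2}$$
Let $\hat\theta$ be an estimator that is symmetric within each group. Let $\hat\theta'$ be its value after one observation $z$ from group $a$ is replaced by an independent copy. Then
$$\mathbb E[(R_a-\hat R_a)(\hat\theta)]=\mathbb E[\ell(\hat\theta';z)-\ell(\hat\theta;z)]\le\mathbb E\|\hat\theta'-\hat\theta\|. \tag{3}$$
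By (2), replacing an observation of weight $w$ moves $\hat\theta_\lambda$ by at most $2w$. Hence
$$\mathbb EJ_\lambda(\hat\theta_\lambda)-J_\lambda(\theta_C)\le\mathbb E[(J_\lambda-\hat J_\lambda)(\hat\theta_\lambda)]\le\frac{2(1-\lambda)^2}{n_0}+\frac{2\lambda^2}{n_1}. \tag{4}$$

**Geometry.** Since $D_F(\theta_C,\theta^*)=\Delta_{\rm fair}\le\Delta$,
$$\|\theta_C-\theta^*\|\le\sqrt{2\Delta},\qquad D_{F_a}(\theta_C,\theta^*)\lesssim\Delta. \tag{5}$$
The equation $\nabla F(\theta^*)=0$ implies $\|\nabla F_0(\theta^*)\|\le G$, and so $\min F_0\ge F_0(\theta^*)-G^2/2$. Together with (5), this gives
$$F_0(\theta_C)-\min F_0\lesssim\Delta+G^2. \tag{6}$$
For $m\ge1$ we have $mJ_{\pi/m}=F+(m-1)F_0$. Therefore, for $\theta\in C$,
$$\mathcal E(\theta)\le m\big[J_{\pi/m}(\theta)-J_{\pi/m}(\theta_C)\big]+(m-1)\big[F_0(\theta_C)-\min F_0\big]. \tag{7}$$
Finally, $0\le D_{R_a}\le\kappa D_r$, so for every $\lambda\in[0,1]$,
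$$D_F\le(1+\kappa)D_{J_\lambda}. \tag{8}$$

**Testing.** The affinity $\mathsf A(P,Q)=\int\sqrt{dP\,dQ}$ is multiplicative over products. It satisfies $\mathrm{TV}\le\sqrt{1-\mathsf A^2}$ and $1-\mathrm{TV}\ge\mathsf A^2/2$. The two error probabilities of any test sum to at least $1-\mathrm{TV}$ (Tsybakov, 2009, Chapter 2).

**Conventions for the examples.** All examples use $r(\theta)=\|\theta\|^2/2$. The Huber function $\psi_\tau(v)$ equals $v^2/2$ for $|v|\le\tau$ and $\tau|v|-\tau^2/2$ otherwise.

Every hyperplane $\{\theta_j=t\}$ is a set of exact demographic parity. To see this, add an independent feature $U$, uniform on $[0,1]$, and accept an individual of group $A$ when $U+A(\theta_j-t)\ge1/2$. We use this representation in A.5, A.6 and A.8.

### A.2 Proof of Lemma 4.1 (Upper Bound for Reweighting)

Let $q(x)=\min\{\kappa x^2,\sigma x,\sigma^2\}$ and $\rho=\eta+\sqrt\Delta$. The function $q$ is nondecreasing, with $q(2x)\le4q(x)$ and $q(\eta)=\zeta\eta$. It therefore suffices to attain order $q(\rho)$.

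By (4), the choice $\lambda=\pi$ attains order $\sigma^2$. This settles the case $\rho\ge\sigma$. Now assume $\rho<\sigma$, so that $\eta=\bar\eta$.

Take $m=\sigma/\rho$ and $\lambda=\pi/m$. Then (4), (6) and (7) give $\mathbb E\,\mathcal E(\hat\theta_\lambda)\lesssim m\rho^2=\sigma\rho$.

Alternatively, take $\lambda=0$ and put $D=D_{F_0}(\hat\theta_0,\theta^*)$. Since $D\ge\|\hat\theta_0-\theta^*\|^2/2$,
$$D\le F_0(\hat\theta_0)-\min F_0+G\|\hat\theta_0-\theta^*\|\le F_0(\hat\theta_0)-\min F_0+G^2+D/2 .$$
By (4) and (6), $\mathbb ED\lesssim\rho^2$. By (8), $\mathbb E\,\mathcal E(\hat\theta_0)\lesssim\kappa\rho^2$. ∎

### A.3 Proof of Lemma 4.2 (All Weights Fail Together)

**Construction.** Set
$$t=\min\{\sqrt{\Delta/2},\sigma\},\qquad h=\tfrac15\min\{\kappa,\sigma/t\}\ge\tfrac15,\qquad\tau=3t/\sigma,\qquad\alpha=\kappa^{-1/2}.$$
Let $\theta=(x,y)$. An individual has features $(O,V)\in\mathbb R\times\mathbb R^2$ and is accepted when the score $O+\langle\theta,V\rangle$ is nonnegative. The loss is $h\psi_\tau(O+\langle\theta,V\rangle-Y)$.

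Let $N$ be standard normal and let $S,\xi$ be uniform signs, all independent.

- In group 0, take $V=(\alpha,0)$ and $O=Y=N-\alpha t$.
- In group 1, take $V=S\cdot(-1,1)$, $O=N$ and $Y=N+2tS\xi/\sigma$.

By symmetry, group 1 has acceptance rate $1/2$ for every $\theta$. Group 0 has that rate exactly when $x=t$. So the parity set is $C=\{x=t\}$.

The two group losses are $h\psi_\tau(\alpha x)$ and $h\psi_\tau(y-x-2t\xi/\sigma)$. Their Lipschitz constants are at most $\sqrt2h\tau<1$, and their smoothness constants are at most $2h\le\kappa$. Both group risks are minimized at the origin, so $\theta^*=0$ and $G=0$.

**Population optimum.** For $0\le y\le t$, all residuals at $(t,y)$ lie in the quadratic part of $\psi_\tau$. Hence
$$F(t,y)-F(0,0)=\tfrac12\big[t^2+(1-\pi)h\alpha^2t^2+y^2+\pi h(y-t)^2\big].$$
Taking $y=t$ for the upper bound, we get $t^2/2\le\Delta_{\rm fair}\le2t^2\le\Delta$. The constrained minimizer has $y=\pi ht/(1+\pi h)\in(0,t)$. By convexity, every $y\le0$ satisfies
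$$\mathcal E(t,y)\ge\mathcal E(t,0)=\frac{(\pi h)^2t^2}{2(1+\pi h)}\gtrsim ht^2\asymp\min\{\kappa\Delta,\sigma\sqrt\Delta,\sigma^2\}.$$

**Empirical optimum.** Let $Z=\sigma\sum_{i\le n_1}\xi_i$. Then $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. The Paley–Zygmund inequality and symmetry give $\mathbb P(Z\le-1/2)\ge3/32$. On this event,
$$\partial_y\hat J_\lambda(t,0)=-\lambda ht(1+2Z)\ge0\qquad\text{for every }\lambda\in[0,1].$$
Thus every $\hat\theta_\lambda$ has $y\le0$. ∎

### A.4 Proof of Lemma 4.3 (Upper Bound for Recentering)

Write $\hat\theta=\hat\theta^{\rm rc}_\lambda$, $J=J_\lambda$ and $w=\lambda/n_1$, so that $\kappa w\le1$. Because $\nabla\hat F_0(\tilde\theta)=0$, the objective in (1) equals $\hat H=D_{\hat J}(\cdot,\tilde\theta)$ up to an additive constant.

**Step 1: the pilot.** Let $e=\|\nabla\hat F_0(\theta^*)\|$. Then $\|\tilde\theta-\theta^*\|\le e$ and $\mathbb Ee^2\le G^2+1/n_0\le\bar\eta^2$. Put
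$$b=\nabla F_1(\tilde\theta)=\nabla R_1(\tilde\theta)-\nabla\hat R_0(\tilde\theta).$$
Smoothness gives $\|b\|\le\|\nabla R_1(\theta^*)-\nabla\hat R_0(\theta^*)\|+2\kappa e$. Hence $\mathbb E\|b\|^2\le9\kappa^2\bar\eta^2$.

Let $v=\nabla\hat J(\theta^*)-\nabla\hat J(\tilde\theta)$. Since $\hat J=\hat F_0+\lambda(\hat R_1-\hat R_0)$, we have $\|v\|\le(1+2\lambda\kappa)e$. The three-point identity reads
$$\hat H(\theta_C)=D_{\hat J}(\theta_C,\theta^*)+D_{\hat J}(\theta^*,\tilde\theta)+\langle v,\theta_C-\theta^*\rangle,$$
and $0\le D_{\hat J}(\theta^*,\tilde\theta)\le\langle v,\theta^*-\tilde\theta\rangle$. By (5),
$$\mathbb E\big|\hat H(\theta_C)-D_{\hat J}(\theta_C,\theta^*)\big|\le(1+2\lambda\kappa)\,\bar\eta\,(\bar\eta+\sqrt{2\Delta}). \tag{9}$$
In particular, $\mathbb E\hat H(\theta_C)\lesssim\Delta+(1+\lambda\kappa)^2\bar\eta^2$.

**Step 2: decomposition.** Up to a term that does not depend on $\theta$,
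$$J(\theta)-\hat H(\theta)=\underbrace{(1-\lambda)(R_0-\hat R_0)(\theta)}_{T_0(\theta)}+\underbrace{\lambda(D_{R_1}-D_{\hat R_1})(\theta,\tilde\theta)}_{T_1(\theta)}+\lambda\langle b,\theta\rangle .$$
We have $\mathbb ET_0(\theta_C)=0$. Also $\mathbb ET_1(\theta_C)=0$, because the pilot is independent of the minority sample.

Let $Q=\hat H(\theta_C)-\hat H(\hat\theta)$. Strong convexity gives $Q\ge\|\hat\theta-\theta_C\|^2/2$, so $\lambda\langle b,\hat\theta-\theta_C\rangle\le\lambda^2\|b\|^2+Q/2$. Therefore
$$\mathbb E[J(\hat\theta)-J(\theta_C)]+\tfrac12\mathbb EQ\le\mathbb ET_0(\hat\theta)+\mathbb ET_1(\hat\theta)+9\lambda^2\kappa^2\bar\eta^2 .$$

**Step 3: the majority term.** Replace one majority observation. By (2), $\tilde\theta$ moves by at most $2/n_0$. Then $\hat g$ moves by at most $(4\kappa+2)/n_0\le6\kappa/n_0$. So the gradient of the objective in (1) changes by at most $(2+6\lambda\kappa)/n_0$ at every point. By (2) and (3),
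$$\mathbb ET_0(\hat\theta)\le(2+6\lambda\kappa)\bar\eta^2 .$$

**Step 4: the minority term.** Condition on the majority sample, and let $d_z=D_{\ell(\cdot;z)}(\cdot,\tilde\theta)$. This function is convex, nonnegative and $\kappa$-smooth. Hence $\|\nabla d_z\|^2\le2\kappa d_z$, and $\sqrt{d_z}$ is $\sqrt{\kappa/2}$-Lipschitz. The objective $\hat H$ is a fixed 1-strongly convex function plus $w\sum_i d_{z_i}$, where the sum runs over the minority sample.

Replace one minority observation $z$ by an independent copy $z'$, and call the new solution $\hat\theta'$. Compare both solutions, using (2), with the minimizer obtained by deleting $z$:
$$\|\hat\theta'-\hat\theta\|\le w\sqrt{2\kappa}\,\Big(\sqrt{d_z(\hat\theta)}+\sqrt{d_{z'}(\hat\theta')}\Big).$$
It follows that
$$\sqrt{d_z(\hat\theta')}\le(1+\kappa w)\sqrt{d_z(\hat\theta)}+\kappa w\sqrt{d_{z'}(\hat\theta')}.$$
Taking $L^2$ norms and using exchangeability,
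$$\mathbb ED_{R_1}(\hat\theta,\tilde\theta)\le(1+2\kappa w)^2\,\mathbb ED_{\hat R_1}(\hat\theta,\tilde\theta).$$
Now $(1+2\kappa w)^2-1\le8\kappa w$, and $\lambda D_{\hat R_1}(\hat\theta,\tilde\theta)\le\hat H(\hat\theta)\le\hat H(\theta_C)$. Thus $\mathbb ET_1(\hat\theta)\le8\kappa w\,\mathbb E\hat H(\theta_C)$.

**Step 5: conclusion.** Combining the steps and using $\kappa w\le1$,
$$\mathbb E[J(\hat\theta)-J(\theta_C)]+\tfrac12\mathbb EQ\lesssim(1+\lambda\kappa)^2\bar\eta^2+\lambda\kappa\Delta/n_1. \tag{10}$$
Drop $\mathbb EQ\ge0$, substitute into (7), and apply (6). ∎

### A.5 Proof of Lemma 4.4 (Uncertain Center)

**Construction.** Let $c_0=\pi/16$, $\eta'=c_0\eta$, $\zeta'=c_0\zeta$ and $h=\zeta/\eta\le\kappa$. Let $T$ be the triangle with vertices $(0,\zeta')$, $(0,-\zeta')$ and $(\zeta',0)$. For $\theta=(x,y)$, define
$$\varphi(\theta)=\max_{u\in T}\Big\{\langle u,\theta\rangle-\frac{\|u\|^2}{2h}\Big\}.$$
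The maximizer is the projection of $h\theta$ onto $T$, and it equals $\nabla\varphi(\theta)$. So $\varphi$ is convex, $\zeta'$-Lipschitz and $h$-smooth.

Labels take the values $\pm1/2$. The loss is $-Yy$ in group 0 and $\varphi(\theta)-Yy$ in group 1, so Assumption 3.1 holds. Under hypothesis $s\in\{+1,-1\}$, labels in group $a$ have mean $sm_a$, where
$$m_0=\min\{\eta',c_0n_0^{-1/2}\},\qquad m_1=\zeta'+m_0+(\eta'-m_0)/\pi .$$
We have $m_1\le\zeta'+\eta'/\pi\le\sigma/8$. The two sample laws therefore satisfy
$$\mathsf A^2=(1-4m_0^2)^{n_0}(1-4m_1^2)^{n_1}\ge1-\tfrac1{64}-\tfrac1{16},$$
so $\mathrm{TV}\le1/3$.

The target risk is $F^s(\theta)=\|\theta\|^2/2+\pi\varphi(\theta)-s(\eta'+\pi\zeta')y$. At $\theta^*_s=(0,s\eta')$ we have $\nabla\varphi=(0,s\zeta')$, so $\theta_s^*$ minimizes $F^s$. The gradient divergence there is $(\eta'-m_0)/\pi\le c_0G/\pi\le G$. Moreover,
$$F^s(\theta)-F^s(\theta_s^*)=\tfrac12\|\theta-\theta^*_s\|^2+\pi\big[\varphi(\theta)-s\zeta'y+\tfrac12\zeta'\eta'\big]. \tag{11}$$
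The bracket is nonnegative, and it vanishes whenever $h\theta$ projects onto $(0,s\zeta')$.

**The price.** Take $C=\{x=t\}$ with $t=\min\{\sqrt\Delta,\pi\zeta'/4\}$. The vector $(1,s)$ lies in the normal cone of $T$ at $(0,s\zeta')$. So the bracket vanishes at the point $\theta_s^*+t(1,s)\in C$, and both prices are at most $t^2\le\Delta$.

**The gap.** For $\theta\in C$, the choice $u=(\zeta'/2,0)$ gives $\varphi(\theta)\ge\zeta't/2-\zeta'\eta'/8$. Sum (11) over $s$ and subtract the two prices:
$$\mathcal E^+(\theta)+\mathcal E^-(\theta)\ge\pi\zeta't+\tfrac34\pi\zeta'\eta'-2t^2\ge\tfrac\pi2\zeta'(t+\eta').$$
Integrate against the minimum of the two sample laws, which has mass at least $2/3$. Under at least one hypothesis, $\mathbb E\,\mathcal E(\hat\theta)\ge\frac\pi6\zeta'(t+\eta')$. This has the stated order. ∎

### A.6 Proof of Lemma 4.5 (Uncertain Geometry)

**Construction.** Assume $\Delta>0$, and set
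$$t=\min\{\sqrt\Delta,1\},\qquad k=\min\Big\{\kappa,\frac1{\sigma t},\frac1{t^2}\Big\}\ge1,\qquad p=\min\{\lceil k\rceil,2n_1\}.$$
Also let $\delta=\sqrt{p/(2n_1)}$ and $a=t/\sqrt p$. Take $\theta=(x,y_1,\dots,y_p)$ and $C=\{x=t\}$.

The majority loss is zero. Given $s\in\{\pm1\}^p$, a minority observation consists of a uniform index $j\in\{1,\dots,p\}$ and a label $Y\in\{\pm1\}$ with conditional mean $\delta s_j$. Its loss is
$$\tfrac k4\,\psi_{2a}\big(y_j-Yx/\sqrt p\big).$$
This loss is convex and $\kappa$-smooth, with Lipschitz constant at most $kt/\sqrt{2p}$. If $p=\lceil k\rceil$, that constant is at most $t\sqrt k\le1$. If $p=2n_1$, it is at most $kt\sigma\le1$. Every loss is minimized at the origin, so $\theta^*=0$, $G=0$ and $F(\theta^*)=0$.

**The price.** Put $\omega=\pi k/(4p)$. Since $p\le2k$, we have $\omega\ge\pi/8$. On $C$, the risk is $F=t^2/2+\sum_jq_j(y_j)$, where each $q_j$ is convex and
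$$q_j(y)=\tfrac12y^2+\tfrac\omega2\big[(y-\delta s_ja)^2+(1-\delta^2)a^2\big]\qquad\text{for }|y|\le a.$$
Either $\delta=1$, or $p\ge k$ and hence $\omega\le1$. In both cases, the choice $y_j=\delta s_ja$ shows that $\Delta_{\rm fair}\le t^2\le\Delta$.

**The gap.** The minimizer of $q_j$ is $\omega\delta s_ja/(1+\omega)$. If $s_jy_j\le0$, then coordinate $j$ contributes at least
$$q_j(0)-\min q_j=\frac{\omega^2\delta^2a^2}{2(1+\omega)}\gtrsim\omega\delta^2a^2$$
to the gap.

If two sign vectors differ in one coordinate, the affinity of one minority observation is
$$1-\frac{1-\sqrt{1-\delta^2}}{p}\ge1-\frac1{2n_1}.$$
The affinity of the whole sample is then at least $1/2$. For uniformly random $s$, every learner therefore has $\mathbb P(s_j\hat y_j\le0)\ge1/16$ for each $j$. Summing over $j$, as in Assouad's method,
$$\mathsf M\gtrsim p\,\omega\delta^2a^2=\frac{\pi kt^2}{8n_1}\gtrsim\min\{\kappa\Delta/n_1,\ \sigma\sqrt\Delta,\ \sigma^2\}.\qquad∎$$

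### A.7 Proof of Corollary 5.1 (Inflated Prices)

Use the example in A.3, where now $t^2=\Delta/2$. Its price lies in $[\Delta/4,\Delta]$, and every rule for choosing $\lambda$ has $\mathbb E\,\mathcal E(\hat\theta_\lambda)\gtrsim\min\{\kappa\Delta,\sigma\sqrt\Delta\}$.

Since $G=0$, the point $\theta^*$ minimizes every $J_\lambda$. Apply (4) with $C=\mathbb R^d$, and then (8):
$$\mathbb EF(\hat\theta_{\rm base})-F(\theta^*)\le\frac{2(1+\kappa)}{n_0+n_1}\le\frac{4\kappa}{n_0}.$$
Subtract this from $\mathbb EF(\hat\theta_\lambda)-F(\theta^*)=\Delta_{\rm fair}+\mathbb E\,\mathcal E(\hat\theta_\lambda)$. ∎

### A.8 Proof of Theorem 5.2 (Resolution Limit)

**Part 1.** Write $\Delta=\Delta_{\rm fair}$.

Suppose first that $\zeta=\kappa\bar\eta$. Take $\lambda=\pi$ in A.4, and let $\hat\Delta=\min_C\hat H=\hat H(\theta_C)-Q$. Since $J=F$, the first term of (10) is nonnegative, so $\mathbb EQ\lesssim\zeta^2+\kappa\Delta/n_1$. By (9),
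$$\mathbb E\big|\hat H(\theta_C)-D_{\hat F}(\theta_C,\theta^*)\big|\lesssim\zeta^2+\zeta\sqrt\Delta .$$
The variable $D_{\hat F}(\theta_C,\theta^*)$ has mean $\Delta$. By (5), each term $D_{\ell(\cdot;z)}(\theta_C,\theta^*)$ lies in $[0,\kappa\Delta]$ and has mean $\lesssim\Delta$. The variance of $D_{\hat F}(\theta_C,\theta^*)$ is therefore $\lesssim\kappa\Delta^2/n_1$. Add the three errors and use $\kappa\le n_1$.

Suppose instead that $\zeta=\sigma$, and let $\hat\Delta=\min_C\hat F-\min\hat F$. The quantities $\hat F(\theta_C)-\min_C\hat F$ and $\hat F(\theta^*)-\min\hat F$ are nonnegative. Their means are $\lesssim\sigma^2$ by the second inequality in (4), applied to $C$ and to $\mathbb R^d$. The difference $\hat F(\theta_C)-\hat F(\theta^*)$ has mean $\Delta$ and, by (5), variance $\lesssim\sigma^2\Delta$. This gives the claim.

**Part 2.** Use the two hypotheses of A.5 with $C=\{y=\eta'+\sqrt{2\Delta}\}$. On $C$, the quadratic term in (11) is at least $\Delta$ under both hypotheses.

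For $s=+1$, the point of $C$ with $x=0$ attains this value and makes the bracket vanish. So the price is $\Delta$. For $s=-1$, the choice $u=(0,\zeta')$ shows that the bracket is at least $2\zeta'y$. So the price is at least $\Delta+2\pi\zeta'\sqrt{2\Delta}$. ∎

### A.9 Proof of Proposition 5.3 (Nonconvex Parity Constraints)

Assume $\Delta>0$, and let $t=\sqrt{2\Delta}$ and $k=\min\{\kappa,1/t\}$. Accept an individual when $O+\langle\theta,V\rangle\ge1$. In group 0, take $O\sim\mathcal N(0,1)$ and $V=0$. In group 1, take $O=0$ and $V\sim\mathcal N(0,t^{-2}I_d)$. Exact parity holds if and only if $\|\theta\|=t$.

The majority loss is zero. A minority label is a vector $Y\in\{0,1\}^d$, independent of the features. It has $Y_{j^*}=0$ at a hidden index $j^*$ and independent fair bits elsewhere. The loss is $k\psi_t(\|Y\odot\theta\|)$, where $\odot$ denotes the coordinatewise product.

Assumption 3.1 holds, $\theta^*=0$ and $G=0$. The price is $t^2/2=\Delta$, attained at $te_{j^*}$. For $\theta\in C$,
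$$\mathcal E(\theta)=\tfrac14\pi k\,(t^2-\theta_{j^*}^2).$$
Draw $j^*$ uniformly. Given the data, it is uniform on the set $Z$ of coordinates that vanish in every observed label. Hence every learner has $\mathbb E\hat\theta_{j^*}^2\le t^2\,\mathbb E[1/|Z|]$. Since $|Z|-1\sim\mathrm{Bin}(d-1,2^{-n_1})$, this is at most $t^2/2$ for large enough $d$. The expected gap is then at least $\pi kt^2/8\gtrsim\min\{\kappa\Delta,\sqrt\Delta\}$. ∎
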